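# Comparing Clusterings Across a Network with Few Bits: The Exact Value of Each Round

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed ensemble clustering measures the difference of two clusterings by a minimum weight matching between their clusters. For $N$ objects and $k$ clusters, dimension reduction removes the linear dependence on $N$ from the cost of estimating this difference, but leaves a linear dependence on $k$. We ask how much accuracy survives when $k$ is removed as well, and determine the threshold for every fixed number of rounds. With shared randomness and $\mathrm{polylog}\,N$ bits, two independently computed sketches give a $(2+\epsilon)$-approximation, and $r$ alternating messages give a $(1+\frac1{2r}+\epsilon)$-approximation. All of these constants are optimal: any fixed smaller factor requires $\Omega(k^{1/3})$ bits, provided $N\ge k^2$ for sketches and $N\ge 2k$ for $r$ messages. Consequently, the threshold for evaluating the ensemble clustering objective with $s$ down-and-up sweeps of a tree network is $1+\frac1{4s}$.

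**Keywords:** Ensemble Clustering; Sketching; Communication Complexity; Bipartite Matching

## 1. INTRODUCTION

Comparing two clusterings of the same objects is a basic task in data analysis. It is the inner step of *ensemble clustering* [19], which seeks a clustering with small total difference to a given collection. Since cluster names are arbitrary, one first matches the clusters of the two solutions and then counts the objects on which they disagree.

Ding, Su and Xu [7] studied ensemble clustering when the solutions are stored at the nodes of a sensor network. Their algorithm begins by scoring candidates: a candidate travels down a spanning tree, and its total difference is summed on the way up. To save communication, they treat a clustering of $N$ objects as $k$ points in $\mathbb R^N$ and project these points to logarithmic dimension. This preserves the difference almost exactly, but all $k$ points are still transmitted. When the clusters are small and numerous, such as the sightings of individual animals, the projection saves nothing.

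In this paper we ask *how accurately two clusterings can be compared without listing their clusters*, that is, with $\mathrm{polylog}\,N$ bits however large $k$ is. It turns out that the number of messages alone decides the answer.

**Related work.** To our knowledge, the $\tilde O(k/\epsilon^2)$ bits of [7] are the best published bound for estimating this difference, and the question above has not been studied. Matchings can be approximated locally in bounded-degree graphs [9]. Recently, Cohen and Roghani [5] obtained the optimal order of the query exponent for bipartite graphs by simulating a continuous optimization method. These results bound the error relative to the weight of the matching or the number of vertices. We need an error relative to the weight left *outside* the matching, which can be far smaller, and we need the exact constant.

Lower bounds for one message follow from Boolean Hidden Matching and its variants [11, 20], and our one-message instance is of the kind used in [8]. For several messages, Assadi et al. [1] show that detecting cycles of length $\ell$ is hard with $o(\log \ell)$ rounds. In the streaming model, Assadi and N [2] reach $\Omega(\ell)$ passes. A sharp threshold requires hardness up to the last possible message. We obtain this with the density-restoring partitions of [12], in the form given by Fei, Minzer and Wang [10], and we follow [10] in combining them with Fourier analysis. Such partitions were applied to pointer chasing in [16].

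**Our contributions.** The table gives the thresholds for protocols with shared randomness. Any fixed factor above the threshold is achievable with polylogarithmic communication. Any fixed factor below it needs $\Omega(k^{1/3})$ bits in the worst case.

| Model | Threshold | Upper bound | Lower bound |
|---|---|---|---|
| Sketches | $2$ | Theorem 1 | Theorem 5 ($N\ge k^2$) |
| $r$ messages, $r$ fixed | $1+\frac1{2r}$ | Theorem 2 | Theorem 4 ($N\ge2k$) |
| Ensemble objective, $s$ sweeps, $s$ fixed | $1+\frac1{4s}$ | Theorem 3 | Theorem 4 (two nodes) |

The main new ingredient is a pair of local formulas for the difference (Section 3). One is a sum over pairs of clusters. The other runs $r$ steps of Peaceman–Rachford splitting [15] in a norm adapted to the cluster sizes. The $O(1/r)$ behavior of this method is well known [6]. What is new is the choice of norm, starting point and final term, which makes the error exactly match the communication lower bound. Section 4 evaluates the formulas using min-wise hashing [3, 4], and Section 5 proves optimality.

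## 2. PRELIMINARIES

Let $\mathcal A$ be a set of $N\ge2$ objects. Let $\mathcal C$ and $\mathcal C'$ be partitions of $\mathcal A$ into at most $k$ clusters. We write $A$ for clusters of $\mathcal C$, $B$ for clusters of $\mathcal C'$, and $S$ for either. Logarithms are to base 2.

**Definition 1 (Clustering Difference [7]).** *Pad both clusterings with empty clusters so that each has $k$ clusters. Then $\Delta(\mathcal C,\mathcal C')$ is the minimum, over perfect matchings between them, of the sum of $|A\triangle B|$ over the matched pairs.*

**Definition 2 (Overlap Graph).** *The overlap graph has an edge $e=(A,B)$ of weight $w_e=|A\cap B|$ whenever $A\cap B\neq\emptyset$. We fix a maximum weight matching $M$ in it, and put $W=w(M)$ and $d=N-W$.*

**Remark 1.** Since $|A\triangle B|=|A|+|B|-2|A\cap B|$, we have $\Delta=2d$. So it suffices to approximate $d$. Moreover,

$$\sum_{e\notin M}w_e=d,\qquad \sum_{(A,B)\in M}|A\setminus B|\le d,\qquad \sum_{(A,B)\in M}|B\setminus A|\le d. \tag{1}$$

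Let $J(A,B)=|A\cap B|/|A\cup B|$. For an object $a$, let $A(a)$ and $B(a)$ be the clusters containing it, and put $J_a=J(A(a),B(a))$.

### 2.1 Communication Models

Alice holds $\mathcal C$ and Bob holds $\mathcal C'$. All parties share random bits, and only communication is charged.

**Definition 3 (Protocols).** *In a* sketching protocol, *Alice and Bob each send one message to a referee, who answers. In an* $r$-round protocol, *they send $r\ge1$ alternating messages, starting with Alice, and the receiver of the last message answers. A protocol is an* $\alpha$-approximation *if, on every input, its answer lies in $[\Delta,\alpha\Delta]$ with probability at least $2/3$.*

In a rooted tree network, a *sweep* sends one message down each edge, starting from the root, and then one message up each edge, starting from the leaves.

**Main challenges.** There are two difficulties. First, whether two clusters should be matched can depend on a long alternating path, of which a short conversation sees only a part. Second, $d$ may be tiny compared with $N$, so a uniform sample of objects or clusters can miss every disagreement.

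## 3. LOCAL FORMULAS FOR THE CLUSTERING DIFFERENCE

**One pair at a time.** Define

$$\Phi=\sum_{A,B}\min\Big\{|A\cap B|,\ \tfrac12|A\triangle B|\Big\}=\sum_{a\in\mathcal A}\psi(J_a),\qquad \psi(J)=\min\Big\{1,\frac{1-J}{2J}\Big\},$$

with $\psi(0)=1$. The function $\psi$ is 5-Lipschitz on $[0,1]$.

**Lemma 1.** *$d\le\Phi\le 2d$.*

*Proof.* By (1), the pairs in $M$ contribute at most $d$, and so do the remaining pairs.

For the lower bound, put $x_e=\max\{0,1-|A\triangle B|/(2w_e)\}$, so that $\Phi=N-\sum_e w_ex_e$. If $S$ is an endpoint of $e$, then $|A\triangle B|\ge|S|-w_e$, and hence
$$x_e\le\max\Big\{0,\ \frac32-\frac{|S|}{2w_e}\Big\}\le1.$$
Thus $x_e>0$ requires $w_e>|S|/3$, which holds for at most two edges at $S$. If there are two such edges $e,e'$, then $w_e+w_{e'}\le|S|$ gives
$$x_e+x_{e'}\le 3-\frac{|S|}2\Big(\frac1{w_e}+\frac1{w_{e'}}\Big)\le1.$$
So $x$ is a fractional matching. The bipartite matching polytope is integral [18], and therefore $\sum_e w_ex_e\le W$. □

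Since $1-J\le2\psi(J)$, we also obtain

$$\sum_a(1-J_a)\le4d. \tag{2}$$

**Looking $r$ steps away.** The second formula will be applied to estimated weights, so we state it more generally. Let $G=(U\cup V,E)$ be a bipartite graph with weights $w_e>0$ and maximum matching weight $W(G)$. Suppose each $v\in V$ has a *capacity* $b_v\ge\sum_{e\ni v}w_e$, and that $\tau_e=b_v-w_e$ is positive for every edge $e=(u,v)$. For $z,z'\in\mathbb R^E$ define

$$\langle z,z'\rangle=\sum_e\frac{z_ez'_e}{\tau_e},\qquad f(z)=\sum_{u\in U}\max_{e\ni u}\,(w_e-z_e)_+,\qquad g(z)=\sum_{v\in V}\max_{e\ni v}\,(z_e)_+ .$$

Here $x_+=\max\{x,0\}$, an empty maximum is 0, and $\|z\|^2=\langle z,z\rangle$. Let $h_i=f$ for odd $i$ and $h_i=g$ for even $i$.

> **Algorithm 1: Local Estimate**
>
> **Input:** $G$, its weights and capacities, and $r\ge1$.
>
> 1. Set $\lambda_0=0$.
> 2. For $i=1,\dots,r$, set
> $$z_i=\arg\min_z\big\{h_i(z)+\tfrac12\|z-\lambda_{i-1}\|^2\big\},\qquad \lambda_i=2z_i-\lambda_{i-1}.$$
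> 3. Output
> $$F=\frac1r\Big(2\sum_{i=1}^{r-1}h_i(z_i)+h_r(z_r)+\tfrac12\|z_r-\lambda_{r-1}\|^2\Big).$$

**Lemma 2.** *For every matching $M'$ of $G$,*
$$w(M')-\frac1{2r}\sum_{e\in M'}\tau_e\ \le\ F\ \le\ W(G).$$

The proof relies on a dual solution whose norm is paid for by its own value.

**Lemma 3.** *There is a vector $z^*$ with $f(z^*)+g(z^*)\le W(G)$ and $\frac12\|z^*\|^2\le g(z^*)$.*

*Proof.* By Egerváry's theorem [18], $W(G)$ is the minimum total of vertex values $y\ge0$ satisfying $y_u+y_v\ge w_{uv}$ on all edges. Among the minimizers, choose one minimizing $\sum_{v\in V}y_v$.

Then $y_v$ is at most the second largest weight at $v$, taken as 0 if $v$ has fewer than two edges. This is clear for isolated $v$. If it failed for another $v$, we could lower $y_v$ to that weight and raise the value at the other end of its heaviest edge by the same amount. In particular, $y_v\le\tau_e$ for every $e\ni v$.

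Put $z^*_e=\min\{w_e,y_v\}$. Then $g(z^*)=\sum_{v\in V} y_v$ and $f(z^*)\le\sum_{u\in U} y_u$, which gives the first claim. For the second,
$$\sum_{e\ni v}\frac{(z_e^*)^2}{2\tau_e}\le y_v\sum_{e\ni v}\frac{\min\{w_e,\tau_e\}}{2\tau_e}\le y_v\sum_{e\ni v}\frac{w_e}{w_e+\tau_e}\le y_v,$$
and we sum over $v$. □

*Proof* (**of Lemma 2**). The vector $\lambda_{i-1}-z_i$ is a subgradient of $h_i$ at $z_i$ for our inner product. Hence
$$2h_i(z_i)-2h_i(z^*)\le2\langle\lambda_{i-1}-z_i,\,z_i-z^*\rangle=\tfrac12\|\lambda_{i-1}-z^*\|^2-\tfrac12\|\lambda_i-z^*\|^2 .$$
We use this for $i<r$. For the last step, the choice of $z_r$ gives
$$h_r(z_r)+\tfrac12\|z_r-\lambda_{r-1}\|^2\le h_r(z^*)+\tfrac12\|\lambda_{r-1}-z^*\|^2 .$$
Add these inequalities and apply Lemma 3, recalling that $h_0=g$:
$$rF\le\tfrac12\|z^*\|^2+2\sum_{i=1}^{r-1}h_i(z^*)+h_r(z^*)\le\sum_{i=1}^r\big(h_{i-1}(z^*)+h_i(z^*)\big)\le rW(G).$$

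For the lower bound, write $z(M')=\sum_{e\in M'}z_e$. Every $z$ satisfies $f(z)\ge w(M')-z(M')$ and $g(z)\ge z(M')$. Substitute these bounds into $rF$. The total coefficient of $w(M')$ is $r$. Since $2z_i=\lambda_{i-1}+\lambda_i$, the linear terms telescope:
$$\sum_{i=1}^{r-1}(-1)^i2z_i+(-1)^rz_r=(-1)^r\xi,\qquad\text{where }\xi=z_r-\lambda_{r-1}.$$
Consequently,
$$rF\ge r\,w(M')+\sum_{e\in M'}\Big((-1)^r\xi_e+\frac{\xi_e^2}{2\tau_e}\Big)\ge r\,w(M')-\frac12\sum_{e\in M'}\tau_e. \qquad\square$$

Call $U$ *active* in odd steps and $V$ active in even steps. The *centers* are the vertices active in step $r$.

**Lemma 4.** *We can write $F=\sum_pF_p$ over the centers $p$, where $F_p$ is determined by the ball of radius $r$ around $p$, with its weights and capacities, and*
$$0\le F_p\le4r\sum_{(u,v)\ni p}b_v.$$

*Proof.* Step $i$ splits into independent problems, one for the edges at each active vertex. By induction, the coordinates of $z_i$ and $\lambda_i$ at an active vertex are determined by its ball of radius $i$.

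Divide each positive vertex term of $h_i(z_i)$ equally among the edges attaining its maximum. Give each edge its own summand of the final norm. Let $F_p$ be the resulting share of $F$ on the edges at $p$. The neighbors of $p$ are active only in steps $i\le r-1$, so the ball of radius $r$ determines $F_p$.

Each $h_i$ is 1-Lipschitz in every coordinate. Hence $|z_{i,e}-\lambda_{i-1,e}|\le\tau_e$, and so $|z_{i,e}|\le(2i-1)\tau_e$. A vertex term attained by $e=(u,v)$ is therefore at most $2rb_v$. The share of $e$ is at most $\frac1r\big((2r-1)2rb_v+b_v/2\big)\le4rb_v$. □

## 4. THE ALGORITHM

### 4.1 Fingerprints and Sampling

Let $0<\epsilon\le1/2$, and let $\eta\le1/10$ be a sufficiently small constant multiple of $\epsilon$.

A *min-hash* of a nonempty set is the smallest rank of its elements under a shared uniformly random ordering of $\mathcal A$. The min-hashes of $A$ and $B$ agree with probability $J(A,B)$ [3]. The *fingerprint* of a cluster consists of $t=\Theta(\eta^{-6}\log N)$ independent min-hashes, using the same $t$ orderings for all clusters. Distinct clusters of one clustering have distinct fingerprints.

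**Lemma 5.** *From fingerprints alone one can compute $b(S)$ and $\hat J(A,B)$ such that, with probability at least $0.99$, for all clusters,*
$$|S|\le b(S)\le(1+\eta^3)|S|,\qquad|\hat J(A,B)-J(A,B)|\le\eta^3 .$$

*Proof.* Let $\hat J$ be the fraction of agreeing coordinates, and apply Hoeffding's inequality.

A min-hash of $S$ has mean $(N+1)/(|S|+1)$, and it exceeds an integer $x$ with probability at most $e^{-x|S|/N}$. By Bernstein's inequality, the average of $t$ min-hashes estimates this mean, and hence $|S|$, within relative error $\eta^3/3$. Scaling up gives $b(S)$. A union bound over the $O(N^2)$ estimates completes the proof. □

We assume this event from now on. Call $(A,B)$ a *twin pair* if $\hat J(A,B)\ge1-\eta$, and call the objects of $A\cap B$ *settled* in that case. A twin pair has $|A\cap B|>|A\triangle B|$. It therefore belongs to $M$, since otherwise exchanging it for the edges of $M$ at $A$ and $B$ would increase the weight.

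Let $M_0$ be $M$ without the twin pairs, and let $n_0$ be the number of unsettled objects. An unsettled object has $1-J_a\ge\eta/2$. Together with (2), this gives

$$d=n_0-w(M_0),\qquad w(M_0)\le n_0\le8d/\eta. \tag{3}$$

**Key observation.** The disagreements can be sampled without knowing the matching. Each party gives every object $a$ a *tag*. The tag consists of the fingerprint of the cluster of $a$, followed by $t$ further min-hashes of that cluster under independent shared orderings reserved for $a$. Let $D$ be the set of objects whose two tags differ. By (2), $\mathbb E|D|\le8td$.

**Lemma 6.** *Let $Y_a$ be scores determined by the clusterings and the orderings. Suppose they vanish outside $D$ and satisfy $|Y_a|\le Y$, where $Y\ge1$. From sketches of $\mathrm{poly}(t,Y)$ bits, one can obtain an estimate of $|D|$ and $\mathrm{poly}(t,Y)$ samples from $D$, each with both of its tags. With probability at least $0.9$, this estimate times the mean score of the samples equals $\sum_aY_a\pm\eta d$. (If $D=\emptyset$, the product is taken to be 0.)*

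*Proof.* We use the standard $\ell_0$ sketches [13, 14]. For an integer vector with $N$ entries of $L$ bits, there is a linear sketch of $\mathrm{poly}(L,\log N,1/\gamma)$ bits which, except with probability $0.01$, provides:

- the size of the support within a factor $1\pm\gamma$;
- $\lceil\gamma^{-2}\rceil$ independent uniform elements of the support, with their values.

Read a tag as an integer $0\le x<R$, where $R$ is a public bound, and encode it as $x+2Rx^2$. The difference of the two encoded vectors has support $D$. A nonzero entry reveals $x-x'$ and $x^2-x'^2$, and thus both tags.

By Markov's inequality, $|D|\le800td$ with probability $0.99$. By Chebyshev's inequality, the error is $O(\gamma|D|Y)$ with probability $0.99$. Take $\gamma$ to be a small multiple of $\eta/(tY)$. □

### 4.2 The Basic Sketch

Let $I_a$ be the fraction of the $t$ reserved min-hashes of $a$ on which the parties differ. Define
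$$Y_a=\begin{cases}I_a/2&\text{if $a$ is settled},\\ \psi\big(\hat J(A(a),B(a))\big)&\text{otherwise.}\end{cases}$$
This score lies in $[0,1]$, vanishes outside $D$, and is computable from the two tags.

We compare $\sum_aY_a$ with $\Phi$, conditioning on the fingerprints. By (3), the unsettled objects cause an error of at most $5\eta^3n_0\le4\eta d$. For a settled object, $\mathbb EY_a=J_a\psi(J_a)$ and $J_a\ge1-2\eta$. So the settled objects cause a bias of at most $2\eta\Phi\le4\eta d$. Their scores are independent, and by (2) their total variance is at most $d/t\le d^2/t$.

Hence $\sum_aY_a=\Phi\pm9\eta d$ with probability at least $0.99$. The referee applies Lemma 6 and multiplies the result by $2(1+O(\eta))$. With Lemma 1, we obtain our first theorem.

**Theorem 1.** *For $0<\epsilon\le1/2$, there is a $(2+\epsilon)$-approximate sketching protocol for $\Delta$ that uses shared randomness and $\mathrm{poly}(1/\epsilon,\log N)$ bits, for every $k$.*

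### 4.3 Improving the Accuracy with More Rounds

**The estimated graph.** Let $\hat G$ contain the edge $e=(A,B)$ when $3\eta<\hat J(A,B)<1-\eta$. Give it the weight
$$\hat w_e=(1-2\eta^2)\,\frac{\hat J(A,B)}{1+\hat J(A,B)}\,\big(b(A)+b(B)\big).$$
Both the edge and its weight are determined by two fingerprints. The graph has three properties.

**(a)** Every edge has $J\ge2\eta$, so each endpoint $S$ satisfies $|S|\le w_e/(2\eta)$. In particular, all degrees are at most $1/(2\eta)$.

**(b)** On an edge, $\hat J=(1\pm\eta^2/2)J$. Since $w_e=\frac J{1+J}(|A|+|B|)$, we get $(1-3\eta^2)w_e\le\hat w_e<w_e$.

**(c)** Clusters in twin pairs are isolated. Indeed, if $(A,B')$ is a twin pair and $B\ne B'$, then $J(A,B)\le|A\setminus B'|/|A|\le\eta+\eta^3$. The same holds with the sides exchanged.

Run Algorithm 1 on $\hat G$ with capacities $b(S)$. Take Alice's clusters as $U$ if $r$ is odd and as $V$ if $r$ is even, so that they are the centers. By (b), the assumptions of Lemma 2 hold.

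**Accuracy.** By (c), adding the twin pairs to a matching of $\hat G$ gives a matching of the overlap graph. Thus Lemma 2 and (b) yield $F\le w(M_0)$.

For a lower bound on $F$, let $M_1$ consist of the edges of $M_0$ present in $\hat G$. An edge of $M_0\setminus M_1$ has $J\le4\eta$, and hence $w_e\le7\eta|A\triangle B|$. By (1), these edges weigh at most $14\eta d$ in total. Using (b) and (3),
$$\hat w(M_1)\ge w(M_0)-38\eta d.$$
For $e\in M_1$ with endpoint $S\in V$, properties (a) and (b) give
$$\tau_e=b(S)-\hat w_e\le(|S|-w_e)+4\eta^2w_e.$$
By (1) and (3), these values sum to at most $d+32\eta d$. Lemma 2 and (3) now imply

$$d\ \le\ n_0-F\ \le\ \Big(1+\frac1{2r}+54\eta\Big)d. \tag{4}$$

To sample this quantity, define
$$Y_a=\mathbf 1[a\text{ is unsettled}]-F_{A(a)}/b(A(a)).$$
By (c), the score is zero for settled objects, and hence outside $D$. By Lemma 4 and (a), $|Y_a|\le4r/\eta$. Finally, $\sum_aY_a$ differs from $n_0-F$ by at most $\eta^3F\le\eta d$.

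> **Algorithm 2: The $r$-Round Protocol**
>
> 1. Alice sends her sketch from Lemma 6. Bob recovers the estimate of $|D|$ and the sampled objects $a$, including the fingerprints of their clusters $A(a)$.
> 2. After message $i$, the receiver compares the received fingerprints with those of his or her own clusters. This reveals all clusters at distance $i$ in $\hat G$ from each $A(a)$. If $i<r$, the receiver sends back the estimate, the samples, and all fingerprints collected so far.
> 3. The last receiver computes the scores by Lemma 4, and outputs $2(1+O(\eta))$ times the estimate of Lemma 6.

Step 2 is valid because the clusters at distance $i$ from $A(a)$ belong to the receiver of message $i$. By (a), each ball contains at most $\eta^{-r}$ clusters. Combining this with (4) proves the next theorem.

**Theorem 2.** *For $r\ge1$ and $0<\epsilon\le1/2$, there is a $(1+\frac1{2r}+\epsilon)$-approximate $r$-round protocol for $\Delta$ that uses shared randomness and $(1/\epsilon)^{O(r)}\log^{O(1)}N$ bits, for every $k$.*

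### 4.4 Adapting to Tree Networks

Suppose the $m$ nodes of a tree hold $\mathcal C_1,\dots,\mathcal C_m$, and the root also holds a candidate $\mathcal C_0$. The root wants the ensemble objective $\sum_j\Delta_j$, where $\Delta_j=\Delta(\mathcal C_0,\mathcal C_j)$.

The root plays Alice against every node, in both the 1-round protocol and the $2s$-round protocol. Taking medians of $O(\log m)$ copies makes all these protocols correct simultaneously with probability $0.99$. Alice's first message does not depend on Bob, so one broadcast starts all of them. Node $j$ then knows an integer $e_j\in[\Delta_j,2\Delta_j]$, as well as its reply in the longer protocol.

On the way up, the network computes $e=\sum_je_j$ and draws $O(1/\epsilon^2)$ independent nodes with probabilities $e_j/e$. For each draw, a node forwards either its own reply or the reply proposed by a child, choosing in proportion to the corresponding subtotals. If $e=0$, the answer is 0.

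The remaining $s-1$ sweeps complete the longer protocol with the drawn nodes only. Let $X_j\in[\Delta_j,(1+\frac1{4s}+\epsilon)\Delta_j]$ denote its answer for node $j$. The sampled value $eX_j/e_j$ has mean $\sum_jX_j$ and lies in $[e/2,2e]$. By Chebyshev's inequality, the average over the draws has relative error at most $\epsilon$ with probability $0.99$. Rescaling the answer and $\epsilon$ gives the following.

**Theorem 3.** *On any tree with shared randomness, and for $0<\epsilon\le1/2$, the root can estimate $\sum_j\Delta(\mathcal C_0,\mathcal C_j)$ within a factor $1+\frac1{4s}+\epsilon$, with probability at least $2/3$, using $s$ sweeps and $(1/\epsilon)^{O(s)}\log^{O(1)}(Nm)$ bits per edge.*

## 5. PERFORMANCE LIMITS

We now show that none of the above constants can be improved. All the lower bounds come from one game.

**The parity game.** There are $2r$ layers, each a copy of $[n]$. For $1\le\ell\le2r-1$, a bijection $\pi_\ell$ maps layer $\ell$ to layer $\ell+1$. Its pairs $u\to\pi_\ell(u)$ are called *pointers*. The pointers form $n$ disjoint *tracks*, and the track starting at $i$ ends at $\pi(i)$, where $\pi=\pi_{2r-1}\circ\dots\circ\pi_1$.

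Player Q holds the $\pi_\ell$ with odd $\ell$, and a string $\omega\in\{0,1\}^n$. Player P holds the $\pi_\ell$ with even $\ell$, and strings $x,y\in\{0,1\}^n$. The *parity* of track $i$ is
$$\beta_i=x_i\oplus\omega_i\oplus y_{\pi(i)}.$$
The players exchange $r$ alternating messages of $c\ge\log n$ bits each. The last message is sent by P, after which Q accepts or rejects.

Let $\mu$ be the uniform distribution on inputs. For $\delta\in(0,1)$ and $\sigma\in\{0,1\}$, let $\mu_\sigma$ be $\mu$ conditioned on the first $n-\lfloor\delta n\rfloor$ parities being equal to $\sigma$.

**Lemma 7.** *The acceptance probabilities under $\mu_0$ and $\mu_1$ differ by $O_{r,\delta}(\sqrt{c^3/n})$.*

We derive this from a version that constrains only a small fraction of the tracks, proved in the Appendix.

**Lemma 8.** *There is $\alpha_r>0$ with the following property. For $\nu\le\alpha_rn$, conditioning $\mu$ on any prescribed values of $\beta_1,\dots,\beta_\nu$ changes the acceptance probability by $O_r(\sqrt{c^3/n})$.*

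*Proof* (**of Lemma 7**). We may assume that $n$ is large. Pass from $\mu$ to $\mu_\sigma$ by imposing the conditions in $O_{r,\delta}(1)$ groups of at most $\alpha_r\lfloor\delta n\rfloor$ tracks. At each step, fix the previously conditioned tracks together with their bits. Their distribution is unaffected by the new conditions. What remains is a uniform instance with at least $\lfloor\delta n\rfloor$ tracks, to which Lemma 8 applies. Sum over the steps and over both values of $\sigma$. □

**Hard clusterings for $r$ rounds.** Create two objects $(\ell,u,0)$ and $(\ell,u,1)$ for every node $u$ of every layer $\ell$. Create also objects $L_u$ and $R_u$ for $u\in[n]$. The clusters are as follows.

- The owner of a pointer $u\to v$ of $\pi_\ell$ forms the clusters $\{(\ell,u,\sigma),(\ell+1,v,\sigma)\}$ for $\sigma\in\{0,1\}$. When $\ell=1$, the second $\sigma$ is replaced by $\sigma\oplus\omega_u$.
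- P forms $\{L_u,(1,u,x_u)\}$ and $\{R_u,(2r,u,y_u)\}$ for every $u$.
- Each player makes a singleton of every object that he has not yet used.

There are $(4r+2)n$ objects, and each player has $(2r+2)n$ clusters. Every track gives two paths in the overlap graph, with unit weights. If $\beta_i=0$, then $L_i$ and $R_{\pi(i)}$ lie on the same path, and the paths have $2r+2$ and $2r$ edges. Otherwise both have $2r+1$ edges. A path with $j$ edges contributes $\lfloor j/2\rfloor$ to $d$, so
$$d=2rn+|\{i:\beta_i=0\}|.$$

Thus $d\ge(2r+1-\delta)n$ under $\mu_0$, and $d\le(2r+\delta)n$ under $\mu_1$. For $\delta$ small in terms of $\epsilon$, a $(1+\frac1{2r}-\epsilon)$-approximation distinguishes these distributions with advantage $1/3$. Here P plays Alice if $r$ is odd, and Bob if $r$ is even. Lemma 7 then gives $c=\Omega_{r,\epsilon}(n^{1/3})$.

Surplus objects can be placed in one cluster common to both players, which leaves $d$ unchanged. So we may take $n=\lfloor(k-1)/(2r+2)\rfloor$. Finally, on a tree with two nodes in which the root's own clustering is the candidate, $s$ sweeps form a $2s$-round protocol for $\Delta$.

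**Theorem 4.** *Fix $r\ge1$ and $\epsilon>0$. For large $k$ and $N\ge2k$, every $(1+\frac1{2r}-\epsilon)$-approximate $r$-round protocol uses $\Omega_{r,\epsilon}(k^{1/3})$ bits, even with shared randomness. For fixed $s$, estimating the ensemble objective within $1+\frac1{4s}-\epsilon$ in $s$ sweeps likewise needs $\Omega_{s,\epsilon}(k^{1/3})$ bits, already on two nodes.*

**Hard clusterings for sketches.** A sketching protocol can be simulated by one message in either direction. We therefore use the game with $r=1$ twice, once in each direction, and let the two copies share their unavoidable errors.

Put $T=2n$. The objects form a $T\times T$ grid, $T$ *left blocks* and $T$ *right blocks*, where every block has $T$ objects. For $0\le h,h'\le n$, define the instance $H(h,h')$ as follows.

- Alice has each right block as a cluster. Her other $T$ clusters pair up the rows and the left blocks: $h$ consist of two blocks, $h$ consist of two rows, and the rest contain one of each.
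- Bob has each left block as a cluster. He pairs up the columns and the right blocks in the same way, with parameter $h'$.

The parameters determine the instance up to renaming the objects. There are $3T^2$ objects, and each player has $2T$ clusters.

Among the overlap edges given by blocks, each of weight $T$, a largest matching has $(T-h)+(T-h')$ edges. The edges inside the grid have weight at most 4, and a matching contains at most $T$ of them. Hence

$$T(T+h+h'-4)\le d\le T(T+h+h'). \tag{5}$$

Consider a $(2-\epsilon)$-approximate sketching protocol with $c$-bit messages, where we may assume $c\ge\log n$. Precede it by a shared random renaming of the objects. The probability that its answer exceeds a given threshold on $H(h,h')$ is then a function $p(h,h')$ of the parameters alone. By (5), for small $\delta$ and large $n$ there is a threshold such that

$$p(h,h')\ge\tfrac23\ \text{ if }h,h'\ge(1-\delta)n,\qquad p(h,h')\le\tfrac13\ \text{ if }h,h'\le\delta n. \tag{6}$$

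Fix $h'$. We embed the game with $r=1$, taking Alice as Q and Bob as P. Besides the right blocks, create a *bundle* of $T$ objects for each of the $2T$ triples $(\ell,u,\sigma)$.

Alice pairs bundle $(1,u,\sigma)$ with bundle $(2,\pi_1(u),\sigma\oplus\omega_u)$. Bob declares the bundles $(1,u,x_u)$ and $(2,u,y_u)$ to be the left blocks, and the other bundles to be the rows. His $j$-th column consists of the $j$-th object of every row, and he pairs columns and right blocks according to $h'$. The result is a copy of $H(h,h')$ with $h=|\{i:\beta_i=0\}|$. Bob sends his sketch to Alice, who acts as the referee.

Let $Z_\sigma$ be the number of zero parities under $\mu_\sigma$. Lemma 7 gives, for every $h'$,
$$|\mathbb E\,p(Z_0,h')-\mathbb E\,p(Z_1,h')|=O_\delta(\sqrt{c^3/n}).$$
Exchanging the players gives the same bound for the second argument. With independent copies $Z'_\sigma$, it follows that
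$$|\mathbb E\,p(Z_0,Z_0')-\mathbb E\,p(Z_1,Z_1')|=O_\delta(\sqrt{c^3/n}).$$
By (6), the left side is at least $1/3$. Taking $n=\lfloor(k-1)/4\rfloor$ and padding as before proves our last theorem.

**Theorem 5.** *Fix $\epsilon>0$. For large $k$ and $N\ge k^2$, every $(2-\epsilon)$-approximate sketching protocol uses $\Omega_\epsilon(k^{1/3})$ bits, even with shared randomness.*

## 6. CONCLUSION

We have determined how accurately the clustering difference can be estimated with shared randomness and polylogarithmic communication. The thresholds are $2$ for sketches and $\frac32,\frac54,\frac76,\dots$ for one, two, three and more messages. These results concern the value of the objective, and do not address the cost of delivering a consensus clustering. The communication needed exactly at a threshold, and the optimal exponent of $k$ below it, remain open.

## APPENDIX

## A. PROOF OF LEMMA 8

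By averaging, we may assume that the protocol is deterministic. Put
$$K=3rc,\qquad C=r2^{r+1},\qquad \alpha_r=\frac1{256C}.$$
We may assume $K^3\le\alpha_rn$, since otherwise the claimed bound is trivial. Unless stated otherwise, probabilities refer to $\mu$.

**Step 1: Refining the transcript.** This step follows [12, 10]. Let $\Omega$ be a player's input space. For a consistent set $\zeta$ of that player's pointers, let $\Omega_\zeta$ be the set of inputs containing them. A nonempty set $\mathcal S\subseteq\Omega_\zeta$ is *$\zeta$-spread* if
$$\frac{|\mathcal S\cap\Omega_{\zeta'}|}{|\mathcal S|}\le2^{|\zeta'\setminus\zeta|}\,\frac{|\Omega_{\zeta'}|}{|\Omega_\zeta|}\qquad\text{for all }\zeta'\supseteq\zeta .$$
We maintain such a pair $(\mathcal S,\zeta)$ for each player, starting from $(\Omega,\emptyset)$. The pointers in $\zeta$ are called *fixed*.

When a player speaks, split his set $\mathcal S$ into classes according to the message. Then split each class greedily. While its remainder $\mathcal T$ is nonempty, choose $\zeta'\supseteq\zeta$ maximizing
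$$2^{-|\zeta'|}\,|\mathcal T\cap\Omega_{\zeta'}|/|\Omega_{\zeta'}|,$$
and remove the piece $\mathcal T\cap\Omega_{\zeta'}$. By maximality, this piece is $\zeta'$-spread. The piece containing the actual input, with its $\zeta'$, becomes the new pair.

The *refined transcript* records the messages and the pieces. Given it, the two inputs are independent and uniform on the current sets.

Consider the potential $|\zeta|+\log(|\Omega_\zeta|/|\mathcal S|)$, which starts at 0 and is at least $|\zeta|$. Comparing $\zeta'$ with $\zeta$ in the maximization shows that it grows by at most $\log(|\mathcal S|/|\mathcal T|)$, where $\mathcal T$ is the remainder from which the input is removed.

The message class has size below $2^{-2c}|\mathcal S|$ with probability at most $2^{-c}$. The remainder $\mathcal T$ is below a $2^{-c}$ fraction of its class with probability at most $2^{-c}$. Outside these events, the potential grows by at most $3c$. So, except with probability $2r2^{-c}$, each player has at most $K$ fixed pointers throughout.

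**Step 2: Every track keeps an unfixed pointer of Q.** Say that a *collision* occurs at message $i$ if, just after it, both players have at most $K$ fixed pointers and an unfixed pointer of the receiver joins two fixed pointers of the sender.

Condition on the earlier refined transcript and on the sender's input. This determines all the fixed pointers. There are at most $K^2$ candidates for the joining pointer, and by spreadness each is present with probability at most $2/(n-K)$. Thus the probability of any collision is $O_r(c^2/n)$.

Suppose that the bound of Step 1 holds and no collision occurs. We claim that after message $i$, no track contains $i+1$ consecutive pointers of the sender that are all fixed. Here consecutive means consecutive among that player's pointers on the track.

Indeed, such pointers would be joined by $i$ consecutive pointers of the receiver. One of these is unfixed: by induction if $i>1$, and because the receiver has not yet spoken if $i=1$. This would be a collision.

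The last message of Q is message $r-1$, or there is none. Hence no track has all $r$ of Q's pointers fixed at the end. Write $\Pi_P$ and $\Pi_Q$ for the players' tuples of bijections. Given the refined transcript, call $\Pi_P$ *open* if its pointers, together with the fixed set $\zeta_Q$ of Q, contain no path from layer 1 to layer $2r$. We have shown that $\Pi_P$ is open except with probability $O_r(c^2/n)$.

**Step 3: The ends of the tracks are unpredictable.** Fix a refined transcript with $|\zeta_Q|\le K$, and fix an open $\Pi_P$. We claim that for all $I,I'\subseteq[n]$ of size $j\le\nu$,

$$\Pr[\pi(I)=I']\le(Cj/n)^j. \tag{7}$$

First let Q's input be uniform on $\Omega_{\zeta_Q}$. The pointers of $\Pi_P$ and $\zeta_Q$ divide the nodes into path fragments. Reveal the tracks starting in $I$ one at a time, pointer by pointer.

Since $\Pi_P$ is open, a track can end in $I'$ only if one of its at most $r$ unfixed pointers of Q hits the first node of a fragment ending in $I'$. There are $j$ such fragments. Each newly revealed pointer is uniform over at least $n-K-j\ge n/2$ nodes. So each track succeeds with conditional probability at most $2rj/n$, and the event has probability at most $(2rj/n)^j$.

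By listing the possible tracks from $I$, we can write the event as a disjoint union of sets $\Omega_{\zeta'}$ with $|\zeta'\setminus\zeta_Q|\le rj$. Passing to Q's actual spread set therefore multiplies its probability by at most $2^{rj}$. This proves (7).

**Step 4: The bits have bounded density.** Given the refined transcript and $\Pi_P$, consider the density of $(x,y)$ relative to the uniform distribution. Given the refined transcript and $\Pi_Q$, consider likewise the density of $\omega$.

Within a message class, the piece chosen in Step 1 depends only on the sender's bijections. So, for fixed $\Pi_P$ and a fixed input of Q, the refined transcript divides the strings $(x,y)$ into at most $2^{rc}$ classes. The density is the normalized indicator of the class containing $(x,y)$. Its maximum exceeds $2^K$ with probability at most $2^{rc-K}\le2^{-c}$. The same holds for $\omega$.

Call an execution *good* if $|\zeta_Q|\le K$, the tuple $\Pi_P$ is open, and both densities are bounded by $2^K$. Since $2^{-c}\le1/n$, an execution is good with probability $1-O_r(c^2/n)$.

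We also need a standard Fourier bound. For a function $\varphi$ on the Boolean cube and $\gamma\in[0,1]$, the hypercontractive inequality [17] states that $\sum_I\gamma^{|I|}\hat\varphi(I)^2\le\|\varphi\|_{1+\gamma}^2$. If $0\le\varphi\le2^K$ and $\mathbb E\varphi\le1$, the right side is at most $2^{2K\gamma}$. Taking $\gamma=\min\{1,j/K\}$ gives

$$\sum_{|I|=j}\hat\varphi(I)^2\le\big(4\max\{1,K/j\}\big)^j. \tag{8}$$

**Step 5: Comparing the distributions.** Let $\beta^*$ be the prescribed parities. The conditioned distribution has density
$$\Lambda=\sum_{I\subseteq[\nu]}(-1)^{\sum_{i\in I}(\beta_i+\beta_i^*)}\ \ge 0$$
relative to $\mu$.

Fix a refined transcript with $|\zeta_Q|\le K$, and define two functions:

- $\varphi_P$ is P's density from Step 4, replaced by zero if $\Pi_P$ is not open or the density is not bounded by $2^K$.
- $\varphi_Q$ is Q's density times the indicator that Q accepts, replaced by zero if that density is not bounded by $2^K$.

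Each function depends only on its owner's bijections, and both satisfy (8). Since $\Lambda\ge0$, discarding the bad executions gives
$$\mathbb E[\Lambda\cdot\mathbf 1_{\rm accept}\mid\text{transcript}]\ \ge\ \mathbb E_{\Pi_P,\Pi_Q}\sum_{I\subseteq[\nu]}\pm\,\hat\varphi_P(I,\pi(I))\,\hat\varphi_Q(I),$$
where the signs are determined by $\beta^*$. The term $I=\emptyset$ equals $\Pr[\text{good and accept}\mid\text{transcript}]$.

Now let $1\le j\le\nu$. The tuples $\Pi_P$ and $\Pi_Q$ are independent given the transcript. Applying (7), and then (8) at level $2j$, yields
$$\mathbb E\sum_{|I|=j}\hat\varphi_P(I,\pi(I))^2\le(Cj/n)^j\big(4\max\{1,K/j\}\big)^{2j}.$$
By the Cauchy–Schwarz inequality and (8) for $\varphi_Q$, the terms with $|I|=j$ contribute at most $\rho_j^{\,j/2}$ in absolute value, where
$$\rho_j=\frac{64C\max\{j,K^3\}}n\le\frac14 .$$
Hence all nonempty $I$ together contribute at most
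$$\sum_{j=1}^{\nu}2^{1-j}\sqrt{\rho_j}=O_r\big(\sqrt{c^3/n}\big).$$

Averaging over refined transcripts, we obtain
$$\Pr[\text{accept}\mid(\beta_1,\dots,\beta_\nu)=\beta^*]\ \ge\ \Pr[\text{accept}]-O_r\big(\sqrt{c^3/n}\big).$$
The same argument applied to rejection gives the reverse inequality. □
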